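# Characterizing Signal vs. Noise in Deep Convolutional Networks: Exact Drift and Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labatie (2019) proved that, in a deep ReLU network at initialization, the logarithms of the second moments of signal and noise drift and diffuse at small, unspecified rates. We determine these rates. Let $\tau$ be the sum of the reciprocal widths. We establish: (i) for any input distribution and any spatial extent, and with no upper limit on the depth, the signal has drift $-5\tau/2$ and Gaussian fluctuations of variance $5\tau$, to leading order in the width; (ii) for convolutional networks of large spatial extent, and $\tau$ up to a logarithmic scale, the noise has drift $-\tau/2$ and Gaussian fluctuations of variance $\tau$. The noise constants are five times smaller than those known for fully-connected networks. As a result, the normalized sensitivity grows like $e^{\tau}$ in this range, even though the signal becomes one-dimensional.

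## 1. Introduction

When the depth of a network is comparable to its width, the small fluctuations of individual layers accumulate, and infinite-width theory no longer describes a typical initialization. Labatie (2019, Theorem 1) analyzed this effect for convolutional ReLU networks with arbitrary input distributions. That theorem writes the log second moments of signal and noise as a negative drift plus a diffusion, with coefficients lying between unspecified constants. In its fully-connected illustration at width 100, the lower and upper constants differ by a factor of more than 200. Lognormality is observed there in simulations and later used as a hypothesis.

Exact results are available for fully-connected networks. Hanin & Nica (2020) proved that, at one input, the squared norm of the Jacobian applied to one vector is asymptotically $\exp\mathcal N(-5\tau/2,5\tau)$. Li et al. (2021) studied the residual analogue. Kogler et al. (2026) proved a law of large numbers and a central limit theorem for one input of a leaky ReLU network of fixed width. The angle between two inputs was analyzed by Jakub & Nica (2024), Li & Nica (2024) and Matzberger & Prochno (2026). For convolutional networks, the limit laws that we know of send the width to infinity first (Xiao et al., 2018; Bassetti et al., 2026).

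Three obstacles separate these results from Labatie's setting: (i) the moments mix all inputs and positions, so their increments are not independent; (ii) weights are shared, so the ReLU gates cannot be replaced by independent Bernoulli variables; (iii) the spatial extent may be so large that distant positions never interact.

Our first contribution is the sharp form of Labatie's theorem for the signal. We identify both constants and prove Gaussian fluctuations, with errors uniform in the input distribution, the spatial extent and the depth.

Our second contribution is the sharp form for the noise in convolutional networks of large spatial extent. Here the fully-connected formula fails. We find the joint law of signal and noise, and deduce the law of the normalized sensitivity.

## 2. Propagation

We use the vanilla nets of Labatie (2019).

**Signal and Noise.** The input $\mathbf x=\mathbf x^0$ is a random tensor with positions $\alpha\in(\mathbb Z/n\mathbb Z)^d$ and $N_0$ channels. The input noise $\mathrm d\mathbf x^0$ is independent of $\mathbf x$, with centered iid entries of finite positive variance. Layer $l$ has $N_l$ channels and applies a periodic convolution of extent $K\le n$:
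$$\mathbf y^l=\omega^l*\mathbf x^{l-1},\qquad \mathbf x^l=\phi(\mathbf y^l),\qquad \mathrm d\mathbf x^l=\phi'(\mathbf y^l)\odot(\omega^l*\mathrm d\mathbf x^{l-1}).$$
Here $\phi=\max(\cdot,0)$ and $\phi'(0)=1/2$. The case $n=K=1$ is fully-connected.

**Scope.** We assume $0<\mathbb E|\mathbf x|^2<\infty$ and $N_l\ge N$ for $l\ge1$, with $N$ larger than a constant depending on $d,K$. The number $N_0$ is arbitrary. Throughout, $C,c>0$ denote constants depending only on $d,K$.

## 3. Data Randomness

For a tensor $\mathbf v$, let $\nu_{2,\mathrm c}(\mathbf v)$ and $\mu_{2,\mathrm c}(\mathbf v)$ be the second moment and variance of $\mathbf v_{\alpha,\mathrm c}$ over the input, the noise and a uniform position $\alpha$. Their averages over channels $\mathrm c$ are $\nu_2(\mathbf v)$ and $\mu_2(\mathbf v)$. We also use:

– The *effective rank* $r_{\rm eff}(\mathbf v)$, the trace of the covariance matrix of $\mathbf v_{\alpha,:}$ divided by its largest eigenvalue.

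– The *normalized sensitivity*
$$\chi^l=\left(\frac{\mu_2(\mathrm d\mathbf x^l)}{\mu_2(\mathrm d\mathbf x^0)}\cdot\frac{\mu_2(\mathbf x^0)}{\mu_2(\mathbf x^l)}\right)^{1/2}.$$

In Labatie's terminology, the signal becomes *zero-dimensional* if $\mu_2(\mathbf x^l)/\nu_2(\mathbf x^l)\to0$, and *one-dimensional* if $r_{\rm eff}(\mathbf x^l)\to1$.

## 4. Model Parameters Randomness

The entries of $\omega^l$ are independent $\mathcal N(0,2/(K^dN_{l-1}))$ variables. From now on, $\mathbb P$ and $\mathbb E$ without subscripts refer to the weights. Depth is measured by
$$\tau_l=\sum_{k=1}^l\frac1{N_k}.$$

**Conditioning.** A ReLU network can output zero, so statements valid at all depths need conditioning. We use Labatie's events. Let $B_k$ be the event that some channel satisfies $\nu_{2,\mathrm c}(\phi(\mathbf y^k))>\nu_{2,\mathrm c}(\phi(-\mathbf y^k))$, with ties decided by independent fair coins. Let $\mathcal F_k$ be generated by the weights and coins up to layer $k$. By symmetry, $\mathbb P[B_k\mid\mathcal F_{k-1}]=1-2^{-N_k}$. Hence $A_l=\bigcap_{k\le l}B_k$ has probability $\prod_{k\le l}(1-2^{-N_k})$, and $\nu_2(\mathbf x^l)>0$ a.s. on $A_l$.

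**Evolution with Depth.** Under $A_l$, write
$$\log\frac{\nu_2(\mathbf x^l)}{\nu_2(\mathbf x^0)}=-M_l+S_l,\qquad M_l=-\sum_{k\le l}\mathbb E\left[\log\frac{\nu_2(\mathbf x^k)}{\nu_2(\mathbf x^{k-1})}\,\middle|\,\mathcal F_{k-1},B_k\right].$$
The drift $M_l$ and the martingale $S_l$ are the quantities $l\,m_l$ and $\sqrt l\,s_l$ of Labatie's Theorem 1.

## 5. Signal of Vanilla Nets

**Theorem 1** (drift and diffusion of the signal). [B.2] *For every $l$ with $\tau_l\ge N^{-1/8}$, under $\mathbb P[\,\cdot\mid A_l]$,*
$$\mathbb E\left|\frac{M_l}{\tau_l}-\frac52\right|+\left|\frac{\operatorname{Var}S_l}{\tau_l}-5\right|\le CN^{-1/8},$$
*and the Kolmogorov distance from $S_l/\sqrt{5\tau_l}$ to $\mathcal N(0,1)$ is at most $CN^{-1/40}$.*

**Discussion.** At constant width, the intervals in Labatie's theorem shrink to $m_l\sim5/(2N)$ and $\operatorname{Var}s_l\sim5/N$. The bounds do not deteriorate as $l\to\infty$, and they do not depend on $n$, $N_0$ or the data. If $\tau_l=o(N^{1/4})$, then $M_l$ can be replaced by $5\tau_l/2$ in the Gaussian limit.

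These are the constants of a single fully-connected input. The reason is that, from any state, $O(N^{3/4})$ layers suffice to align the feature vectors carrying most of the energy. This holds even for positions that have not interacted.

## 6. Noise of Convolutional Nets

In this section and the next, we assume:

**(H)** $K\ge2$; $N\le N_k\le N^2$ for $k\ge1$; and a.s. $\mathbf x_{\alpha,:}\ne0$ for all $\alpha$.

Errors are measured by
$$\varepsilon=\frac1n+\frac1N+\delta,\qquad \delta=\mathbb P_{\mathbf x,\alpha}\left[\frac{|\mathbf x_{\alpha,:}|^2}{N_0}\le N^{-1/100}\nu_2(\mathbf x^0)\right].$$
The term $\delta$ vanishes as $N\to\infty$ whenever the relative pixel energies are tight away from zero. No relation between $n$ and $N$ is required.

**Theorem 2** (joint moments of signal and noise). [C.3] *Under (H), there are iid standard Gaussian variables $g_{k,\mathrm c}$, functions of the weights, such that the products*
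$$\Omega_l=\prod_{k\le l}\frac2{N_k}\sum_{\mathrm c=1}^{N_k}\phi(g_{k,\mathrm c})^2,\qquad Z_l=\prod_{k\le l}\frac2{N_k}\sum_{\mathrm c=1}^{N_k}\mathbf 1\{g_{k,\mathrm c}>0\}$$
*satisfy, for all $l$,*
$$\mathbb E\left|\frac{\nu_2(\mathbf x^l)}{\nu_2(\mathbf x^0)}-\Omega_l\right|+\mathbb E\left|\frac{\mu_2(\mathrm d\mathbf x^l)}{\mu_2(\mathrm d\mathbf x^0)}-Z_l\right|\le Ce^{C\tau_l}\varepsilon^c.$$

**Discussion.** Once the signal is aligned, each channel is either on or off at nearly all positions. The number of active channels contributes $1/N_k$ to the variance of both increments. The signal has a further contribution $4/N_k$, because it is projected along one direction. The noise stays spread over many directions, so this contribution averages out.

Convolution is essential. If $K=N_0=1$ and $\mathbf x\equiv1$, the two ratios in Theorem 2 are equal.

## 7. Sensitivity of Convolutional Nets

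**Theorem 3** (lognormality and normalized sensitivity). [D] *There is $c_0=c_0(d,K)>0$ with the following property. Consider networks and input distributions satisfying (H), with $\varepsilon\to0$, $\liminf\tau_l>0$ and $\tau_l\le c_0\log(1/\varepsilon)$.*

*(i) We have $r_{\rm eff}(\mathrm d\mathbf x^l)\to\infty$ in probability, and*
$$\frac1{\sqrt{\tau_l}}\left(\log\frac{\nu_2(\mathbf x^l)}{\nu_2(\mathbf x^0)}+\frac{5\tau_l}2,\ \log\frac{\mu_2(\mathrm d\mathbf x^l)}{\mu_2(\mathrm d\mathbf x^0)}+\frac{\tau_l}2\right)\Rightarrow\mathcal N\left(0,\begin{pmatrix}5&1\\1&1\end{pmatrix}\right).$$

*(ii) Suppose also that $\operatorname{Var}_{\mathbf x}|\mathbf x|\ge\beta\,\mathbb E_{\mathbf x}|\mathbf x|^2$ for a fixed $\beta>0$. Then there are deterministic $\beta_l\in[\beta,1]$ such that, in probability,*
$$r_{\rm eff}(\mathbf x^l)\to1,\qquad \frac{\mu_2(\mathbf x^l)}{\nu_2(\mathbf x^l)}-\beta_l\to0.$$
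*Moreover, $\lambda_l=\frac12\log\frac{\mu_2(\mathbf x^0)}{\beta_l\nu_2(\mathbf x^0)}$ is bounded, and*
$$\frac{\log\chi^l-\tau_l-\lambda_l}{\sqrt{\tau_l}}\Rightarrow\mathcal N(0,1).$$

**Discussion.** Labatie describes two scenarios for vanilla nets. In one, the sensitivity grows fast enough to force a zero-dimensional signal. In the other, its increments approach $1$ and the signal becomes one-dimensional. Theorem 3 shows that, in its range, the signal is one-dimensional and not zero-dimensional, while the sensitivity still grows exponentially. At constant width its rate is $1/N$ per layer. Terms of this order are discarded by the layer-wise approximation in Labatie's Theorem 2.

## 8. Discussion and Summary

To leading order, the logarithms have the following parameters.

| Quantity | Drift | Variance |
|---|---|---|
| Fully-connected Jacobian on one vector (Hanin & Nica) | $-5\tau_l/2$ | $5\tau_l$ |
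| Signal, any data and spatial extent | $-5\tau_l/2$ | $5\tau_l$ |
| Noise, large spatial extent | $-\tau_l/2$ | $\tau_l$ |
| Normalized sensitivity, large spatial extent | $+\tau_l$ | $\tau_l$ |

Theorem 1 has no upper limit on the depth. The results on noise cover the whole regime of depth proportional to width, and a logarithmic factor beyond it. We do not determine the noise rate at fixed $n$, or as $l\to\infty$ at fixed $N$. Our error exponents are not optimized and give no useful numerical bound at practical widths. Batch normalization and skip-connections are not treated.

## A. Complementary Definitions and Lemmas

### A.1. Receptive Field Formulation

By homogeneity, assume $\nu_2(\mathbf x^0)=1$. Write $z=(\mathbf x,\alpha)$, $z+r=(\mathbf x,\alpha+r)$ and $\int=\mathbb E_{\mathbf x,\alpha}$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_m$ is the $L^m$ norm over the weights. We abbreviate $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\tau=\tau_l$.

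With $\kappa$ ranging over $\{0,\dots,K-1\}^d$, define
$$\mathcal Af(z)=K^{-d}\sum_\kappa f(z+\kappa),\qquad \mathcal A^jf(z)=\sum_rh_j(r)f(z+r).$$
This averaging operator also governs the mean-field theory of Xiao et al. (2018). Set
$$X_k(z)=\frac{\mathbf x^k_{\alpha,:}}{\sqrt{N_k}},\qquad \rho_k(z)=K^{-d/2}\big(X_k(z+\kappa)\big)_\kappa,\qquad q_k=|X_k|^2.$$
Then $|\rho_k|^2=\mathcal Aq_k$ and $\nu_2(\mathbf x^k)=\int q_k$. With independent standard Gaussian vectors $w_{k+1,\mathrm c}$, the propagation reads
$$X_{k+1}(z)=\sqrt{2/N_{k+1}}\,\big(\phi(w_{k+1,\mathrm c}\cdot\rho_k(z))\big)_{\mathrm c}.$$
We write $w$ for a generic such vector. Like Labatie and Hanin & Nica, we use the symmetry $w\mapsto-w$ repeatedly.

Let $e_k$ be the direction of $\int|\rho_k|\rho_k$, or a fixed unit vector if this integral vanishes. Let $\hat\rho_k=\rho_k/|\rho_k|$, with $\hat\rho_k=e_k$ where $\rho_k=0$. The *misalignment* is
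$$a_k=\min_{|e|=1}\int\big|\rho_k-|\rho_k|e\big|^2=\int|\rho_k|^2|\hat\rho_k-e_k|^2\le2\nu_2(\mathbf x^k).$$
Define $g_{k+1,\mathrm c}=w_{k+1,\mathrm c}\cdot e_k$. Since $e_k$ is $\mathcal F_k$-measurable, these are iid standard Gaussians. They define $\Omega_l$ and $Z_l$.

For unit vectors $u,v$, the variable $2\phi(w\cdot u)^2$ has mean $1$ and second moment $6$, and Hölder's inequality gives
$$\|2\phi(w\cdot u)^2-2\phi(w\cdot v)^2\|_2\le7|u-v|.\tag{1}$$
If $D$ is an average of $m$ iid nonnegative variables of mean $1$ and second moment at most $6$, the lower-tail bound of Maurer (2003) gives
$$\mathbb P[D<1/2]\le e^{-m/48}.\tag{2}$$

### A.2. Lemmas on Averaging

**Lemma 1.** *For $j\ge1$, we have $\sum_r|h_j(r)-h_j(r-\kappa)|\le Cj^{-1/2}$, and hence $\sum_r|h_j(r)-h_{j+i}(r)|\le Cij^{-1/2}$. If $K\ge2$, then $\max h_j\le C(j^{-1/2}+n^{-1})^d$.*

**Proof.** The case $K=1$ is trivial. For $K\ge2$, consider one coordinate of the walk on $\mathbb Z$. Its law is a convolution of log-concave sequences, hence unimodal. Its maximum is at most $Cj^{-1/2}$ by the local limit theorem. The sum of its absolute successive differences is twice this maximum. That sum also bounds the difference between the masses of any two residue classes modulo $n$. Reduce modulo $n$ and take products over coordinates. ∎

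**Lemma 2.** *We have $\|q_k(z)-\mathcal A^kq_0(z)\|_2\le((1+5/N)^k-1)^{1/2}\mathcal A^kq_0(z)$.*

**Proof.** We have $q_{k+1}=D_{k+1}\mathcal Aq_k$, where
$$D_{k+1}(z)=\frac2{N_{k+1}}\sum_{\mathrm c}\phi(w_{k+1,\mathrm c}\cdot\hat\rho_k(z))^2$$
has conditional mean $1$ and conditional variance $5/N_{k+1}$. Thus $q_k(z)$ is the average of $q_0(z_0)\prod_iD_i(z_i)$ over paths with $z_k=z$ and $z_{i-1}=z_i+\kappa_i$. Each product $\prod_iD_i(z_i)$ has mean $1$ and second moment at most $(1+5/N)^k$. Apply Minkowski's inequality. ∎

**Lemma 3.** *Let $U_k,V_k\ge0$ be adapted integrable fields with $U_0=V_0$, $U_{k+1}=D\,\mathcal AU_k$ and $V_{k+1}=D'\mathcal AV_k$. Given $\mathcal F_k$, suppose that $(D,D')(z)$ is an average of $N_{k+1}$ iid pairs of nonnegative variables of mean $1$. Suppose that the second member of a pair has variance at most $5$, and that the difference of the two members has $L^2$ norm $\sigma_k(z)\le C$. Then*
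$$\mathbb E\int\big(\sqrt{U_l}-\sqrt{V_l}\big)^2\le\sum_{k<l}\frac C{N_{k+1}}\,\mathbb E\int\sigma_k\sqrt{\mathcal AU_k\,\mathcal AV_k}.$$

**Proof.** Since $D,D'$ have conditional mean $1$,
$$\mathbb E_k\big(\sqrt{U_{k+1}}-\sqrt{V_{k+1}}\big)^2=\big(\sqrt{\mathcal AU_k}-\sqrt{\mathcal AV_k}\big)^2+\sqrt{\mathcal AU_k\,\mathcal AV_k}\;\mathbb E_k\big(\sqrt D-\sqrt{D'}\big)^2.$$
By Cauchy–Schwarz,
$$\big(\sqrt{\mathcal AU_k}-\sqrt{\mathcal AV_k}\big)^2\le\mathcal A\big(\sqrt{U_k}-\sqrt{V_k}\big)^2.\tag{3}$$
Also $(\sqrt D-\sqrt{D'})^2\le2(D-D')^2+|D-D'|\mathbf 1\{D'<1/2\}$. By Cauchy–Schwarz and Chebyshev, its conditional mean is at most $(2\sigma_k^2+\sqrt{20}\,\sigma_k)/N_{k+1}$. Integrate and sum. ∎

### A.3. Lemma on the Reference Products

**Lemma 4.** *For $k\le l$ and $t>0$, both $\mathbb P[\Omega_k\le t]$ and $\mathbb P[Z_k\le t]$ are at most $te^{10\tau}+C\tau/N$. If $N\to\infty$, $\liminf\tau>0$ and $\tau=O(\log N)$, then $\tau^{-1/2}(\log\Omega_l+5\tau/2,\ \log Z_l+\tau/2)$ has the Gaussian limit of Theorem 3(i).*

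**Proof.** Let $D_1,D_2,\dots$ be the independent factors of either product. By (2), all factors up to $l$ are at least $1/2$, except with probability $C\tau/N$. For $u\ge0$,
$$u^{-1}\mathbf 1\{u\ge1/2\}\le1-(u-1)+2(u-1)^2.$$
Hence $\mathbb E[D_i^{-1};D_i\ge1/2]\le1+10/N_i$. Markov's inequality gives the first claim.

For $D_i\ge1/2$, we have $\log D_i=(D_i-1)-\frac12(D_i-1)^2+O(|D_i-1|^3)$. The cubic terms have total mean $O(\tau N^{-1/2})$. The sum of squares has variance $O(\tau/N)$, and mean $5\tau$ for $\Omega_l$ or $\tau$ for $Z_l$. Lyapunov's central limit theorem applies jointly to the linear terms. Finally, $2\phi(g)^2$ and $2\cdot\mathbf 1\{g>0\}$ have variances $5$ and $1$, and covariance $1$. ∎

## B. Details of Section 5

### B.1. Lemma on Alignment

Let $L_1=\lfloor N^{3/4}\rfloor$, $L_2=\lfloor N^{3/16}\rfloor$ and $L=L_1+L_2$. Let $\Delta_k=a_k/\nu_2(\mathbf x^k)$, with $0/0=0$.

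**Lemma 5.** *For $k\ge L$,*
$$\mathbb E_{k-L}\,a_k\le CN^{-1/8}\nu_2(\mathbf x^{k-L}),\qquad \mathbb E_{k-L}\,\Delta_k\le CN^{-1/8}.$$

**Proof.** By conditioning and rescaling, it suffices to treat layer $L$, starting from an arbitrary field with $\int q_0=1$.

Let $f=(\mathcal A^{L_1}q_0)^{1/2}$, so that $\int f^2=1$. Using $(\sqrt s-\sqrt t)^2\le|s-t|$ and Lemmas 1 and 2, we get, for $L_1\le k\le L$,
$$\Big(\int(f-f(\cdot-\kappa))^2\Big)^{1/2}\le\epsilon_1:=CN^{-3/16},$$
$$\mathbb E\int(f-|\rho_k|)^2\le C\sqrt{L/N}+C(L_2+1)L_1^{-1/2}\le\epsilon_2:=CN^{-1/8}.$$
We track $u_k=1-\mathbb E|\int f\rho_k|^2\in[0,1]$.

*Effect of the nonlinearity.* Let $\theta$ be the angle between $\rho_k(z)$ and $\rho_k(z')$. The formula of Cho & Saul (2009) is
$$\mathbb E_k\,X_{k+1}(z)\cdot X_{k+1}(z')=\rho_k(z)\cdot\rho_k(z')+|\rho_k(z)||\rho_k(z')|\,\frac{\sin\theta-\theta\cos\theta}\pi.$$
The last fraction is at least $c(1-\cos\theta)^{3/2}$ on $[0,\pi]$. Consider the measure
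$$f(z)f(z')|\rho_k(z)||\rho_k(z')|\,dz\,dz'\,d\mathbb P.$$
Its mass $\mathbb E(\int f|\rho_k|)^2$ lies in $[1-\epsilon_2,1]$, because $\mathbb E\int f|\rho_k|\ge1-\epsilon_2/2$. The integral of $1-\cos\theta$ against it is therefore at least $u_k-\epsilon_2$. By Hölder's inequality,
$$\mathbb E\Big|\int fX_{k+1}\Big|^2\ge1-u_k+c(u_k-\epsilon_2)_+^{3/2}.$$

*Effect of the convolution.* The blocks of $\int f\rho_{k+1}$ are $K^{-d/2}\int f(\cdot-\kappa)X_{k+1}$. Replacing $f$ by $f(\cdot-\kappa)$ changes $\mathbb E|\int fX_{k+1}|^2$ by at most $2\epsilon_1$. Consequently
$$u_{k+1}\le u_k-c(u_k-\epsilon_2)_+^{3/2}+2\epsilon_1.$$

*Conclusion.* Put $u_*=\epsilon_2+((2\epsilon_1+1/L_2)/c)^{2/3}$. Above $u_*$, the sequence decreases by more than $1/L_2$ per step. It never increases by more than $2\epsilon_1$. Thus $u_L\le u_*+2\epsilon_1\le CN^{-1/8}$.

With $m=\int f\rho_L$, we have $u_L=\mathbb E\int|\rho_L-fm|^2$. For any vector $v$, unit vector $e$ and $t\ge0$,
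$$\big|v-|v|e\big|\le2|v-te|.\tag{4}$$
Hence $\mathbb Ea_L\le4u_L$. Finally,
$$\mathbb E\Delta_L\le2\mathbb Ea_L+2\mathbb P[\nu_2(\mathbf x^L)<1/2],$$
and the probability is at most $CL/N$ by Lemma 2 and Chebyshev's inequality. ∎

### B.2. Proof of Theorem 1

**One Layer.** Condition on $\mathcal F_k$, with $\nu_2(\mathbf x^k)>0$, and write $m=N_{k+1}$. The ratio $D=\nu_2(\mathbf x^{k+1})/\nu_2(\mathbf x^k)$ is an average of $m$ iid copies of
$$U=\int U_z\,\pi(dz),\qquad U_z=2\phi(w\cdot\hat\rho_k(z))^2,\qquad \pi(dz)=\frac{|\rho_k(z)|^2\,dz}{\nu_2(\mathbf x^k)}.$$
Since $\mathbb E_kU_z^2=6$ and $\mathbb E_kU=1$, (1) gives
$$0\le5-\operatorname{Var}_kU=\int\mathbb E_k(U_z-U)^2\,d\pi\le\int\mathbb E_k\big(U_z-2\phi(w\cdot e_k)^2\big)^2d\pi\le49\Delta_k.\tag{5}$$
Each moment of $U$ is bounded by a constant, so $\mathbb E_k|D-1|^p\le C_pm^{-p/2}$ for $p\ge2$.

We next control small values of $D$. Let $Q_{\mathrm c}=\int(w_{k+1,\mathrm c}\cdot\hat\rho_k)^2d\pi$. This is a convex combination of squared standard Gaussians, so concavity of the logarithm gives $\mathbb E_k(\log Q_{\mathrm c})_-^4\le C$. On $B_{k+1}$, some channel has $U_{\mathrm c}\ge Q_{\mathrm c}$, and so $D\ge\min_{\mathrm c}Q_{\mathrm c}/m$. Therefore
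$$\mathbb E_k[(\log D)_-^4;B_{k+1}]\le Cm.$$
By (2) and Cauchy–Schwarz, the event $\{D<1/2\}\cap B_{k+1}$ contributes $O(e^{-cm})$ to the first two moments of $\log D$. The same argument with eighth powers handles the fourth moment.

On $\{D\ge1/2\}$ we expand the logarithm, using also $\mathbb P[B_{k+1}^{\,c}\mid\mathcal F_k]=2^{-m}$. Together with (5), this yields
$$\mathbb E_k[-\log D\mid B_{k+1}]=\frac{5/2+O(\Delta_k+m^{-1/2})}m,$$
$$\operatorname{Var}_k[\log D\mid B_{k+1}]=\frac{5+O(\Delta_k+m^{-1/2})}m,\qquad \mathbb E_k[(\log D)^4\mid B_{k+1}]\le\frac C{m^2}.\tag{6}$$

**Sum of Increments.** The probabilities $\mathbb P[B_{k+1}\mid\mathcal F_k]$ are deterministic. Conditioning on $A_l$ therefore amounts to conditioning each layer on its own event. Over $L$ consecutive layers, this changes the conditional law by a density at most $(1-L2^{-N})^{-1}\le2$. Lemma 5 thus gives $\mathbb E[\Delta_k\mid A_l]\le CN^{-1/8}$ for $L\le k<l$. Since $\Delta_k\le2$ always,
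$$\sum_{k<l}\frac{\mathbb E[\Delta_k\mid A_l]}{N_{k+1}}\le\frac{2L}N+CN^{-1/8}\tau\le CN^{-1/8}\tau.$$
Summing (6) proves the estimates on $M_l$ and $\operatorname{Var}S_l$.

**Gaussian Limit.** Haeusler (1988) proves that a sum of martingale differences $\xi_k$, with total conditional variance $V$, is within Kolmogorov distance
$$C\Big(\sum_k\mathbb E\xi_k^4+\mathbb E(V-1)^2\Big)^{1/5}$$
of $\mathcal N(0,1)$. Apply this to $S_l/\sqrt{5\tau}$ under $\mathbb P[\,\cdot\mid A_l]$. By (6), the first term is at most $C/(N\tau)\le CN^{-7/8}$. Also $V\le C$ and $\mathbb E|V-1|\le CN^{-1/8}$, so the second term is at most $CN^{-1/8}$. ∎

### B.3. Profile of the Signal

**Proposition 6.** *For all $k\le l$,*
$$\mathbb E\int\Big(\sqrt{q_k}-\sqrt{\Omega_k\mathcal A^kq_0}\Big)^2\le C(1+\tau)N^{-1/16}.$$

**Proof.** Apply Lemma 3 to $U_k=q_k$ and $V_k=\Omega_k\mathcal A^kq_0$. By (1), $\sigma_k\le7|\hat\rho_k-e_k|$. Cauchy–Schwarz then gives
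$$\mathbb E\int\sigma_k\sqrt{\mathcal AU_k\,\mathcal AV_k}\le7(\mathbb Ea_k)^{1/2}.$$
Use Lemma 5 for $k\ge L$, and $\mathbb Ea_k\le2$ for $k<L$. ∎

## C. Details of Section 6

Assume (H). All layer indices below are at most $l$, and $l\le\tau N^2$.

### C.1. Propagation of the Jacobian

Let $J_0(z)$ be the derivative of $X_0(z)$ with respect to $\mathbf x$. Let $G_k(z)$ be the vertical stack of the matrices $K^{-d/2}J_k(z+\kappa)$. Define row $\mathrm c$ of $J_{k+1}(z)$ as
$$\sqrt{2/N_{k+1}}\;\mathbf 1\{w_{k+1,\mathrm c}\cdot\hat\rho_k(z)>0\}\;w_{k+1,\mathrm c}^TG_k(z).$$
This is the propagation of the noise, except where $\rho_k(z)=0$. We treat that exception below. Put
$$H_k=J_k^TJ_k,\qquad p_k=\operatorname{Tr}H_k,$$
so that $p_0=1$, $|H_k|\le p_k$ and $G_k^TG_k=\mathcal AH_k$.

**Moments.** Given $\mathcal F_k$, the matrix $H_{k+1}(z)$ is an average of $N_{k+1}$ iid copies of
$$T(z)=2\cdot\mathbf 1\{w\cdot\hat\rho_k(z)>0\}\,G_k(z)^Tww^TG_k(z).$$
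By symmetry, $\mathbb E_kT=\mathcal AH_k$. Taking traces, $p_{k+1}=D\,\mathcal Ap_k$, where $D$ is an average of iid copies of
$$2\cdot\mathbf 1\{w\cdot\hat\rho_k>0\}\,w^T\Sigma_kw,\qquad \Sigma_k=G_kG_k^T/\mathcal Ap_k.\tag{7}$$
If $G_k=0$, take any positive semidefinite $\Sigma_k$ of trace $1$.

The variables (7) have mean $1$ and bounded moments of every order. Expanding the power gives $\mathbb E_kD^m\le1+C_m/N_{k+1}$ for integers $m\ge2$. Minkowski's inequality, followed by the Marcinkiewicz–Zygmund inequality in Hilbert space, gives
$$\|p_k(z)\|_m\le e^{C_m\tau},\qquad \big\|\,|H_{k+1}(z)-\mathcal AH_k(z)|\,\big\|_m\le C_me^{C_m\tau}N^{-1/2}.\tag{8}$$

**Vanishing Receptive Fields.** Let $J_k^\circ$ and $p_k^\circ$ be defined with the true gates $\phi'$. Then
$$\frac{\mu_2(\mathrm d\mathbf x^l)}{\mu_2(\mathrm d\mathbf x^0)}=\int p_l^\circ.$$
The first bound of (8) also holds for $p_k^\circ$, whose multipliers have mean at most $1$.

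Let $E_z$ be the event that one of the at most $l(lK)^d$ vectors $X_k(z')$, $k<l$, on which $X_l(z)$ depends is zero. Outside $E_z$, we have $J_l^\circ(z)=J_l(z)$ a.s. At the first layer where such a vector vanishes, its receptive field is nonzero by (H). Hence $\mathbb P[E_z]\le l(lK)^d2^{-N}$, and Cauchy–Schwarz gives
$$\mathbb E\int(p_l+p_l^\circ)\mathbf 1_{E_z}\le Ce^{C\tau}/N.\tag{9}$$

**Two Positions.** Fix an offset $r$ and let $z'=z+r$. Put
$$s_k^r(z)=\langle J_k(z),J_k(z')\rangle,\qquad \Gamma=G_k(z)G_k(z')^T.$$
Then $\operatorname{Tr}\Gamma=\mathcal As_k^r(z)$ and
$$2|\Gamma|^2=2\langle\mathcal AH_k(z),\mathcal AH_k(z')\rangle\le|\mathcal AH_k(z)|^2+|\mathcal AH_k(z')|^2.\tag{10}$$
Given $\mathcal F_k$, the variable $s_{k+1}^r(z)$ is an average of $N_{k+1}$ iid copies of
$$\Xi(z,z')=2\cdot\mathbf 1\{w\cdot\hat\rho_k(z)>0,\ w\cdot\hat\rho_k(z')>0\}\,w^T\Gamma w.$$

**Lemma 7.** *We have*
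$$\mathbb E_k\langle T(z),T(z')\rangle=\mathbb E_k\Xi^2\le2(\operatorname{Tr}\Gamma)^2+4|\Gamma|^2.$$
*Moreover, $\mathbb E_k\Xi=(1-\gamma)\operatorname{Tr}\Gamma+\gamma t$ for some $\gamma\in[0,1]$ and $|t|\le\sqrt2\,|\Gamma|$.*

**Proof.** The identity $\langle T(z),T(z')\rangle=\Xi^2$ is direct. The indicator in $\Xi$ cannot equal $1$ at both $w$ and $-w$. Hence
$$\mathbb E_k\Xi^2\le2\mathbb E_k(w^T\Gamma w)^2\le2(\operatorname{Tr}\Gamma)^2+4|\Gamma|^2.$$

Let $O$ be the event that the two projections of $w$ have opposite signs, and let $\gamma$ be its conditional probability. By symmetry,
$$\mathbb E_k\Xi=\operatorname{Tr}\Gamma-\operatorname{Tr}\big(\Gamma\,\mathbb E_k[ww^T\mathbf 1_O]\big).$$
Choose a plane containing $\hat\rho_k(z)$ and $\hat\rho_k(z')$. The matrix $\mathbb E_k[ww^T\mathbf 1_O]$ is block diagonal for this plane and its orthogonal complement, and equals $\gamma I$ on the complement. On the plane it is positive semidefinite with trace $2\gamma$, since a planar Gaussian has independent radius and angle. It therefore equals $\gamma(I-\Lambda)$ with $|\Lambda|\le\sqrt2$. Take $t=\operatorname{Tr}(\Gamma\Lambda)$. ∎

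### C.2. The Noise Stays Spread over Many Directions

**Proposition 8.** *Let $R=\lfloor\min(n,N)^{1/100}\rfloor$. For $R^2\le k\le l$,*
$$P_k:=\mathbb E\int|\mathcal AH_k|^2\le Ce^{C\tau}/R.$$

The difficulty is the term $\gamma t$ in Lemma 7, which comes from the dependence between gates and weights. It carries no factor $1/N$, so we cannot simply sum it over layers. We use instead that it enters through a convex combination.

**Proof.** By (8), we may assume that $R$ exceeds any given constant. Set
$$i=R^2,\qquad j=R^6,\qquad b=\lfloor N^{1/4}\rfloor,\qquad \tilde H_k=\mathcal A^jH_k.$$
The matrices $H_0(z)$ at distinct positions are orthogonal, with squared norm $1/N_0$. By Lemma 1, $|\mathcal A^kH_0|^2\le\max h_k\le C/R$ for $k\ge i$. Fix $\eta=C_1R^{-1/2}$, with $C_1\ge1$, such that
$$|\mathcal A^kH_0|\le\eta/4\qquad(k\ge i).$$

**Step 1: Smoothing.** We claim that for $k\ge i$ there are variables $\zeta_k(z)\ge0$ with
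$$|\mathcal AH_k(z)|\le|\mathcal A\tilde H_k(z)|+\eta/2+\zeta_k(z),\qquad \mathbb E\zeta_k(z)^2\le Ce^{C\tau}N^{-3}.\tag{11}$$

Telescoping (8) gives, for $a\le\min(b,k)$,
$$\big\|\,|H_k-\mathcal A^aH_{k-a}|\,\big\|_{64}\le Ce^{C\tau}N^{-1/4}.\tag{12}$$
For $k<b$, let $W=|\mathcal A(H_k-\mathcal A^kH_0)|$. For $k\ge b$, let $W=|\mathcal A(H_k-\tilde H_k)|$. In the second case, $H_k-\tilde H_k$ equals $(\mathcal A^b-\mathcal A^{b+j})H_{k-b}$ up to twice the error in (12). Lemma 1 and (8) bound the $L^{64}$ norm of this term by $Ce^{C\tau}jb^{-1/2}$. Since $j\le N^{1/16}$, in both cases
$$\|W\|_{64}\le Ce^{C\tau}N^{-1/16}.$$
Take $\zeta_k=(W-\eta/4)_+$. Then $\zeta_k^2\le W^{64}(4/\eta)^{62}$ and $\eta\ge N^{-1/200}$, which proves (11).

**Step 2: A Convex Potential.** For a real $s$ and a vector $Y$, define the Moreau envelope
$$F(s,Y)=\min_{s',Y'}\Big\{\max(s'^2,|Y'|^2)+(s-s')^2+|Y-Y'|^2\Big\}.$$
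It is convex and satisfies:

(a) $\frac12\max(s^2,|Y|^2)\le F(s,Y)\le\max(s^2,|Y|^2)$.

(b) $\mathbb EF(v+\xi)\le F(v)+\mathbb E|\xi|^2$ for centered $\xi$. To see this, reuse the minimizer for $v$.

(c) $F(t,Y)\le F(s,Y)+(|t|-|Y|/2)_+^2$ for all $s,t$. To see this, take $Y'=Y/2$, let $s'$ be $t$ clipped to $[-|Y|/2,|Y|/2]$, and use (a).

Call $r$ *near* if $r\in[-iK,iK]^d$ modulo $n$, and *far* otherwise. Far offsets exist because $n\ge R^{100}$. Define
$$Y_k^r(z)=3\big(\tilde H_k(z),\tilde H_k(z+r),\eta\big),\qquad \Psi_k=\max_{r\text{ far}}\ \mathbb E\int F(s_k^r,Y_k^r).$$
For far $r$, the matrices $J_i(z)$ and $J_i(z+r)$ have disjoint column supports, so $s_i^r=0$. By (a) and (12),
$$\Psi_i\le Ce^{C\tau}/R.\tag{13}$$
By (a), (11) and Jensen's inequality, for $k\ge i$,
$$P_k\le C\Psi_k+Ce^{C\tau}/R.\tag{14}$$

**Step 3: Conditional Mean.** Fix a far $r$ and write $v_k=(s_k^r,Y_k^r)$. By Lemma 7,
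$$\mathbb E_kv_{k+1}=(1-\gamma)\,\mathcal Av_k+\gamma\,(t,\mathcal AY_k^r).$$
By (10), (11) and $3/2\ge\sqrt2$,
$$|t|\le\big(|\mathcal A\tilde H_k(z)|^2+|\mathcal A\tilde H_k(z')|^2\big)^{1/2}+\eta+\zeta_k(z)+\zeta_k(z')\le\tfrac12|\mathcal AY_k^r|+\zeta_k(z)+\zeta_k(z').$$
Convexity and (c) now give
$$F(\mathbb E_kv_{k+1})\le\mathcal A\big(F(v_k)\big)+\big(\zeta_k(z)+\zeta_k(z')\big)^2.\tag{15}$$

**Step 4: Conditional Variance.** For any offset $u$, let $I_k(u)=\mathbb E\int\Xi(z,z+u)^2$. Lemma 7, (10) and Jensen's inequality give
$$I_k(u)\le2\,\mathbb E\int(s_k^u)^2+4P_k.$$
Thus $I_k(u)\le4\Psi_k+4P_k$ for far $u$. For all $u$, (8) gives $I_k(u)\le Ce^{C\tau}$.

After applying $\mathbb E\int$, the conditional variance of $s_{k+1}^r$ is at most $I_k(r)/N_{k+1}$. The matrix $\tilde H_{k+1}$ is an average of iid copies of $\mathcal A^jT$. By the first identity of Lemma 7, the corresponding variance is at most
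$$\frac1{N_{k+1}}\sum_{u,u'}h_j(u)h_j(u')I_k(u'-u).$$
The pairs with $u'-u$ near have total weight at most $(2iK+1)^d\max h_j\le C/R$, by Lemma 1. Together with (14), this gives
$$\mathbb E\int|v_{k+1}-\mathbb E_kv_{k+1}|^2\le\frac C{N_{k+1}}\big(\Psi_k+e^{C\tau}/R\big).\tag{16}$$

**Step 5: Conclusion.** Combine (b), (11), (15) and (16), using $N^{-3}\le1/(RN_{k+1})$:
$$\Psi_{k+1}\le\Psi_k+\frac C{N_{k+1}}\big(\Psi_k+e^{C\tau}/R\big).$$
Gronwall's inequality and (13) give $\Psi_k\le Ce^{C\tau}/R$. The result follows from (14). ∎

### C.3. Proof of Theorem 2

If $U,V\ge0$ and $\mathbb E\int U=\mathbb E\int V=1$, then
$$\mathbb E\int|U-V|\le2\Big(\mathbb E\int(\sqrt U-\sqrt V)^2\Big)^{1/2}.\tag{17}$$
The estimate on the signal thus follows from Proposition 6.

**Alignment of the Gates.** Lemma 5 weights each position by its signal energy. We first remove this weight. For $k\ge L$, Lemma 5, Proposition 6 and (3) give
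$$\mathbb E\int\Omega_k\,\mathcal A^{k+1}q_0\,|\hat\rho_k-e_k|^2\le2\mathbb Ea_k+8\,\mathbb E\int\Big(\sqrt{\mathcal Aq_k}-\sqrt{\Omega_k\mathcal A^{k+1}q_0}\Big)^2\le C(1+\tau)N^{-1/16}.$$
Let $t=N^{-1/100}$. If $\mathcal A^{k+1}q_0(z)\le t/2$, then $\mathcal A^{k+1}\mathbf 1\{q_0\le t\}(z)\ge1/2$. The set of such $z$ therefore has measure at most $2\delta$. Lemma 4 bounds $\mathbb P[\Omega_k\le t]$. Outside these two exceptions, the weight $\Omega_k\mathcal A^{k+1}q_0$ is at least $t^2/2$. Hence
$$\mathbb E\int|\hat\rho_k-e_k|^2\le Ce^{C\tau}\big(N^{1/50-1/16}+N^{-1/100}+\delta\big)\le Ce^{C\tau}\varepsilon^c.\tag{18}$$

**Comparison with $Z_l$.** Apply Lemma 3 to $U_k=p_k$ and $V_k=Z_k$. The per-channel variables are (7) and $2\cdot\mathbf 1\{w\cdot e_k>0\}$. The quadratic form $w^T\Sigma_kw$ has mean $1$ and variance $2|\Sigma_k|^2$. The two gates differ with probability at most $|\hat\rho_k-e_k|/2$. Thus
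$$\sigma_k\le C\big(|\Sigma_k|+|\hat\rho_k-e_k|^{1/2}\big).$$
Let $k\ge L$, so that $k\ge R^2$. Since $|\Sigma_k|\le1$ and $|\Sigma_k|\,\mathcal Ap_k=|\mathcal AH_k|$,
$$\mathbb E\int|\Sigma_k|\sqrt{Z_k\,\mathcal Ap_k}\le\mathbb E\int\sqrt{Z_k|\mathcal AH_k|}\le P_k^{1/4}.$$
By (8) and $\mathbb EZ_k^2\le e^\tau$,
$$\mathbb E\int|\hat\rho_k-e_k|^{1/2}\sqrt{Z_k\,\mathcal Ap_k}\le e^{C\tau}\Big(\mathbb E\int|\hat\rho_k-e_k|^2\Big)^{1/4}.$$
Both right-hand sides are at most $Ce^{C\tau}\varepsilon^c$, by Proposition 8 and (18). The layers $k<L$ contribute at most $CL/N$ in Lemma 3. Therefore
$$\mathbb E\int\big(\sqrt{p_l}-\sqrt{Z_l}\big)^2\le Ce^{C\tau}\varepsilon^c.$$
We conclude with (17) and (9). ∎

## D. Details of Section 7

**Proof of Theorem 3.** Since $\varepsilon\ge1/N$, we have $\tau=O(\log N)$. Also $l\ge\tau N\ge L$ eventually. By Lemma 4, $e^{-10\tau}/\Omega_l$ and $e^{-10\tau}/Z_l$ are bounded in probability. We use finitely many error terms with mean at most $Ce^{C\tau}\varepsilon^c$. For $c_0$ small enough, each is $o(\Omega_l)$ and $o(Z_l)$ in probability.

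*(i)* By Theorem 2, the two moment ratios are $\Omega_l(1+o(1))$ and $Z_l(1+o(1))$ in probability. Lemma 4 gives the Gaussian limit.

The covariance matrix of the noise is proportional to $\int J_l^\circ J_l^{\circ T}$, whose trace is $Z_l(1+o(1))$. Since $0\preceq H_l\preceq K^d\mathcal AH_l$, its largest eigenvalue is at most
$$K^d\int|\mathcal AH_l|+\int p_l^\circ\mathbf 1_{E_z}.$$
This is $o(Z_l)$ by Proposition 8 and (9). Hence $r_{\rm eff}(\mathrm d\mathbf x^l)\to\infty$.

*(ii)* Write $e_{l,\kappa}$ for the blocks of $e_l$. Then $a_l$ is the average over $\kappa$ of
$$\int\big|X_l(z+\kappa)-K^{d/2}|\rho_l(z)|\,e_{l,\kappa}\big|^2.$$
Choosing the best block and applying (4) gives a unit vector $u$ with $\int|X_l-|X_l|u|^2\le4a_l$. Set $f_l=(\mathcal A^lq_0)^{1/2}$. By Lemma 5 and Proposition 6,
$$\int\big|X_l/\sqrt{\Omega_l}-f_lu\big|^2\to0\quad\text{in probability}.$$
The covariance matrix of $X_l/\sqrt{\Omega_l}$ is therefore within $o(1)$, in trace norm, of $\beta_luu^T$, where
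$$\beta_l=1-\Big(\int f_l\Big)^2.$$
Jensen's inequality over positions gives $\int f_l\le\mathbb E_{\mathbf x}|\mathbf x|/(\mathbb E_{\mathbf x}|\mathbf x|^2)^{1/2}$, so $\beta_l\in[\beta,1]$. This proves $r_{\rm eff}(\mathbf x^l)\to1$ and $\mu_2(\mathbf x^l)=\beta_l\Omega_l(1+o(1))$.

Likewise, $1\ge\mu_2(\mathbf x^0)\ge1-(\int f_0)^2\ge\beta$, so $\lambda_l$ is bounded. Finally,
$$\log\chi^l=\tfrac12(\log Z_l-\log\Omega_l)+\lambda_l+o(1)$$
in probability. By Lemma 4, the first term is asymptotically Gaussian, with mean $\frac12(-\frac12+\frac52)\tau=\tau$ and variance $\frac14(1+5-2)\tau=\tau$. ∎
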